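# SHARP WORST-CASE STOPPING TIMES OF A MANN-TYPE EXTRAGRADIENT METHOD FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muangchoo's self-adaptive subgradient extragradient method shrinks each iterate towards the origin in order to converge strongly. We determine the effect of this shrinking on its speed. We take shrinking weights $\delta_n=\theta/(n+\nu)$ and a fixed relaxation factor, and consider solvable equilibrium problems in a real Hilbert space whose Lipschitz-type condition also holds off the feasible set. For monotone bifunctions, the worst-case number of iterations needed to bring the squared residual below $\varepsilon$ has exact order $\varepsilon^{-1/(1+\min\{\theta,1\})}$. Thus every $\theta>0$ accelerates the method, and $\theta\ge1$ gives the optimal order. For pseudomonotone bifunctions the exact order is $\varepsilon^{-1}$, and no nonincreasing sequence of weights improves it. We also obtain the sharp last-iterate rate $n^{-(1+\min\{\theta,1\})/2}$ for the corresponding under-relaxed iteration of a strict pseudo-contraction. Two families of planar problems give the lower bounds.

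## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$ satisfy $f(y,y)=0$ on $C$. The *equilibrium problem* asks for $\rho^*\in C$ such that
$$f(\rho^*,y)\ge0,\qquad\forall\,y\in C.\tag{EP}$$
We assume that a solution exists, and we use the following conditions.

**(C1)** $f$ is *pseudomonotone* on $C$: for $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

**(C1′)** $f$ is *monotone* on $C$: $f(x,y)+f(y,x)\le0$ for $x,y\in C$.

**(C2)** $f$ is of *Lipschitz type* [14]: for some $L>0$,
$$f(x,z)\le f(x,y)+f(y,z)+\tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big),\qquad y\in C,\ x,z\in H.$$

**(C3)** $f(x,\cdot)$ is convex and continuous on $H$ for every $x\in H$.

The extragradient method for (EP) was studied in [21]. Muangchoo [16] combined it with the half-space device of [4], a nonincreasing self-adaptive step size, and the update
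$$x_{n+1}=(1-\gamma_n-\delta_n)x_n+\gamma_nz_n.\tag{1.1}$$
Here $y_n$ and $z_n$ denote the prediction and the correction computed from $x_n$. The term $-\delta_nx_n$ anchors the iteration at the origin. In [16] condition (C2) is stated on $C$, but it is applied to $(x_n,y_n,z_n)$, whose outer entries need not be feasible. We have stated the form that is used.

The experiments in [16] stop when $D_n=\|x_n-y_n\|^2$ is small. They use parameters of the form
$$\delta_n=\frac{\theta}{n+\nu},\qquad\gamma_n=\gamma(1-\delta_n),\qquad0<\theta<\nu,\quad0<\gamma\le1,\tag{1.2}$$
with the very small values $\theta=1/60$ and $\theta=1/10$. No rate is given there.

Without an anchor, the standard residual bound is $O(n^{-1/2})$, for both Mann's iteration [6] and the extragradient method [15]. Halpern's iteration [7] attains $O(1/n)$ with weights of size $2/n$ or $1/n$ [13, 17], and so does its relaxed form with weights $2/n$ [5]. Extragradient schemes with this optimal rate have been designed for monotone operators [2, 3, 22], recently with line searches [20] and with relative errors [9]. These are purpose-built methods. In [2, 20, 22], for example, the anchor also enters the prediction step, which it does not in (1.1).

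Less is known for $\theta<1$. Suh, Park and Ryu [19] proved the residual bound $O(t^{-\theta})$ for the anchored monotone flow, showed that it is tight, and proved $O(n^{-\theta})$ for Halpern's iteration of a reflected resolvent. Small anchors in Halpern's iteration are also studied in [18]. For the parameters of [16], the exponent $\theta$ is far below the unanchored exponent $1/2$. This leads to the following question.

**Question.** *Does a weak anchor in (1.1) make the method stop sooner, and what is the exact dependence on $\theta$?*

Put $\sigma=\min\{\theta,1\}$. Under (C2), (C3) and (1.2) we prove the following.

1. For monotone $f$ we have $\sum_{n\ge N}D_n=O(N^{-\sigma})$. Hence the best residual $\sqrt{D_n}$ among the first $N$ is $O(N^{-(1+\sigma)/2})$, and this order is sharp. For $\theta<1$ the exponent $(1+\theta)/2$ exceeds both $1/2$ and $\theta$. For $\theta\ge1$ the unmodified method has the optimal order, with no line search and no knowledge of $L$.
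2. For pseudomonotone $f$ the sharp order is $N^{-1/2}$. The lower bound holds for every nonincreasing sequence $\{\delta_n\}$.
3. If $z_n=\mathcal Bx_n$ for a $\kappa$-strict pseudo-contraction $\mathcal B$ and $\gamma<1-\kappa$, the sharp order $N^{-(1+\sigma)/2}$ holds for the last iterate.

To our knowledge, the exponent $(1+\theta)/2$ is new even for averaged nonexpansive mappings.

An extragradient step need not be nonexpansive, so the usual comparison of consecutive iterates is not available. We instead sum the monotonicity inequality over all pairs of iterates at most about $\sqrt N$ steps apart. This adapts the doubling of variables of Kružkov [11] and its use for numerical schemes by Kuznetsov [12].

Section 2 collects elementary tools. Section 3 contains the algorithm and the main theorems. Section 4 treats variational inequalities and fixed point problems. Section 5 analyses the two worst-case examples.

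## 2. Preliminaries

The letters $K$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $L$ and the parameters $\theta,\nu,\gamma,\mu,\chi_0$ of the algorithm. We write $A\asymp B$ if $cB\le A\le KB$. The normal cone of a convex set $Q$ is $N_Q$, and $\partial_2f$ is the subdifferential in the second variable.

**Lemma 2.1** ([1]). *Let $\varphi:H\to\mathbb R$ be convex and continuous, and let $Q$ be nonempty, closed and convex. Then $\varphi+\frac12\|x-\cdot\|^2$ has a unique minimizer $u$ on $Q$, and $x-v-u\in N_Q(u)$ for some $v\in\partial\varphi(u)$. In particular,*
$$\varphi(z)-\varphi(u)\ge\langle x-u,z-u\rangle,\qquad z\in Q.$$

For the weights (1.2), define
$$W_0=1,\qquad W_{n+1}=\frac{W_n}{1-\delta_n},\qquad b_n=\frac{\delta_n}{1-\delta_n}=\frac{\theta}{n+\nu-\theta}.$$

**Lemma 2.2.** *There is $\ell>0$ with $W_n\sim\ell n^\theta$. The sequence $W_{n+1}-W_n=b_nW_n\sim\ell\theta n^{\theta-1}$ is monotone, and it decreases if $\theta<1$.*

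*Proof.* $W_n$ is a constant multiple of $\Gamma(n+\nu)/\Gamma(n+\nu-\theta)$. The ratio of consecutive terms of $\{b_nW_n\}$ is $(n+\nu)/(n+\nu+1-\theta)$. □

**Lemma 2.3** (Abel's inequality). *If $a_m\ge\dots\ge a_n\ge0$ and $\zeta_m,\dots,\zeta_n$ are complex numbers, then*
$$\Big|\sum_{k=m}^na_k\zeta_k\Big|\le a_m\max_{m\le j\le n}\Big|\sum_{k=m}^j\zeta_k\Big|.$$

## 3. Main Results

We recall the method of [16]. It is run indefinitely, and the stopping time is defined afterwards.

**Algorithm 1.**

**Step 0.** Choose $x_0\in C$, $\mu\in(0,1)$, $\chi_0>0$ and parameters (1.2).

**Step 1.** Compute $y_n=\arg\min_{y\in C}\{\chi_nf(x_n,y)+\frac12\|x_n-y\|^2\}$.

**Step 2.** Choose $v_n\in\partial_2f(x_n,y_n)$ with $x_n-\chi_nv_n-y_n\in N_C(y_n)$. Set
$$H_n=\{z\in H:\langle x_n-\chi_nv_n-y_n,z-y_n\rangle\le0\}\supset C,$$
and compute $z_n=\arg\min_{z\in H_n}\{\chi_nf(y_n,z)+\frac12\|x_n-z\|^2\}$.

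**Step 3.** Set $w_n=(1-\gamma)x_n+\gamma z_n$ and $x_{n+1}=(1-\delta_n)w_n$. This is (1.1).

**Step 4.** Put $r_n=(\|x_n-y_n\|^2+\|z_n-y_n\|^2)^{1/2}$ and $\Delta_n=f(x_n,z_n)-f(x_n,y_n)-f(y_n,z_n)$. Set
$$\chi_{n+1}=\begin{cases}\min\{\chi_n,\ \mu r_n^2/(2\Delta_n)\}&\text{if }\Delta_n>0,\\ \chi_n&\text{otherwise.}\end{cases}$$

Fix a solution $\rho^*$ and a number $R>0$ with $\|x_0\|,\|\rho^*\|\le R$. For $0<\varepsilon\le1$, the *stopping time* is
$$n_\varepsilon=\min\{n:D_n\le\varepsilon R^2\}.$$
Replacing $f$ by $R^{-2}f(R\,\cdot,R\,\cdot)$ and $C$ by $C/R$ rescales the iterates and changes neither $L$ nor the step sizes. We therefore take $R=1$ in the lemmas and proofs.

The first lemma is the usual one-step estimate, essentially as in [16]. We keep track of the indices at which the step size drops substantially:
$$J=\{n:\chi_{n+1}<\sqrt\mu\,\chi_n\}.$$

**Lemma 3.1.** *Assume (C2) and (C3). Then $\{\chi_n\}$ is nonincreasing, $\chi_n\ge\min\{\chi_0,\mu/L\}$, and $J$ has at most $K$ elements. For all $y\in C$,*
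$$\|w_n-y\|^2\le\|x_n-y\|^2+2\gamma\chi_nf(y_n,y)-cr_n^2+K\mathbf 1_J(n)r_n^2.\tag{3.1}$$

*Proof.* Condition (C2) gives $\Delta_n\le Lr_n^2/2$. This proves the lower bound on $\chi_n$, and hence the bound on the size of $J$. By the definition of $H_n$ and Lemma 2.1, every $z\in H_n$ satisfies
$$\chi_n[f(x_n,z)-f(x_n,y_n)]\ge\langle x_n-y_n,z-y_n\rangle,\tag{3.2}$$
$$\chi_n[f(y_n,z)-f(y_n,z_n)]\ge\langle x_n-z_n,z-z_n\rangle.\tag{3.3}$$
Add (3.2) at $z=z_n$ to (3.3) at $z=y$, and use $\Delta_n\le\mu r_n^2/(2\chi_{n+1})$. We obtain
$$\|z_n-y\|^2\le\|x_n-y\|^2+2\chi_nf(y_n,y)-\Big(1-\frac{\mu\chi_n}{\chi_{n+1}}\Big)r_n^2.$$
The bracket is at least $1-\sqrt\mu$ off $J$ and at least $-K$ on $J$. Convexity of the squared norm gives (3.1). □

The indices in $J$ may occur arbitrarily late. The next lemma limits their effect.

**Lemma 3.2.** *Under (C1)–(C3), we have $\|x_n\|+r_n\le K$. If (C1′) holds, then also*
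$$r_{n+1}\le K(r_n+\delta_n).\tag{3.4}$$

*Proof.* Suppose that $q\in C$ and $\eta\ge0$ satisfy
$$f(y,q)\le\eta\|y-q\|+\eta^2,\qquad y\in C.\tag{3.5}$$
We claim that, for every $n$,
$$r_n\le K(\|x_n-q\|+\eta).\tag{3.6}$$

Put $\tau=\min\{1,1/(3\chi_0L)\}$, $a=\|x_n-q\|$, $d=\|y_n-q\|$ and $q'=q+\tau(y_n-q)\in C$. Using (3.2), convexity, (C2) and (3.5) in turn, we get
$$\begin{aligned}\tau(d^2-ad)&\le\tau\chi_n[f(x_n,q)-f(x_n,y_n)]\le\chi_n[f(x_n,q)-f(x_n,q')]\\&\le\chi_0\big[\eta\tau d+\eta^2+La^2+\tfrac32L\tau^2d^2\big].\end{aligned}$$
The last term contributes at most $\tau d^2/2$. Hence $d\le K(a+\eta)$, and so $\|x_n-y_n\|\le K(a+\eta)$.

Next put $z'=y_n+\tau(z_n-y_n)\in H_n$. By (3.2) at $z'$, (C2) and convexity,
$$\tau\langle x_n-y_n,z_n-y_n\rangle\le\tau\chi_nf(y_n,z_n)+\tfrac12\chi_0L\big(\|x_n-y_n\|^2+\tau^2\|z_n-y_n\|^2\big).$$
By (3.3) at $y_n$, we have $\chi_nf(y_n,z_n)\le\langle x_n-z_n,z_n-y_n\rangle$. Therefore
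$$\tau\|z_n-y_n\|^2\le\tfrac12\chi_0L\|x_n-y_n\|^2+\tfrac\tau6\|z_n-y_n\|^2,$$
which proves (3.6).

By (C1), inequality (3.5) holds with $q=\rho^*$ and $\eta=0$. Thus (3.1) and (3.6) give $\|w_n-\rho^*\|\le\|x_n-\rho^*\|$ off $J$, and $\|w_n-\rho^*\|\le K\|x_n-\rho^*\|$ on $J$. Since
$$\|x_{n+1}-\rho^*\|\le\max\{\|w_n-\rho^*\|,1\}$$
and $J$ has at most $K$ elements, we conclude that $\|x_n\|+r_n\le K$.

Under (C1′), inequality (3.1) gives, for $y\in C$,
$$2\gamma\chi_nf(y,y_n)\le\|x_n-y\|^2-\|w_n-y\|^2+Kr_n^2\le K\big(r_n\|y-y_n\|+r_n^2\big).$$
So (3.5) holds with $q=y_n$ and $\eta=Kr_n$. Apply (3.6) at the index $n+1$ and use $\|x_{n+1}-y_n\|\le r_n+K\delta_n$. □

We now prove the main estimate. It is stated for abstract sequences so that it can be reused in Section 4.

**Proposition 3.3.** *Let $\delta_n=\theta/(n+\nu)$ with $0<\theta<\nu$, and let $M\ge1$. Suppose that $x_n,y_n,w_n\in H$, $r_n,e_n\ge0$ and real numbers $h_n,F_{nm}$ satisfy, for all $n,m\ge0$:*

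(a) $x_{n+1}=(1-\delta_n)w_n$, $\ \|y_n\|\le M$, *and* $\max\{\|x_n-y_n\|,\|w_n-y_n\|\}\le r_n\le M$;

(b) $1/M\le h_{n+1}\le h_n\le M$;

(c) $F_{nm}+F_{mn}\le0$;

(d) $\|w_n-y_m\|^2\le\|x_n-y_m\|^2+2h_nF_{nm}-r_n^2/M+e_n$.

*Then, with $K$ depending only on $M,\theta,\nu$,*
$$\sum_{n=\lfloor N/2\rfloor}^{N-1}W_n^2r_n^2\le K\Big(N^{2\theta-\sigma}+\sum_{n<N}W_n^2e_n\Big),\qquad N\ge1.\tag{3.7}$$

*Proof.* In this proof, constants depend only on $M,\theta,\nu$.

**Step 1: a weighted inequality.** Put $s_n=r_n+\delta_n$, $g_n=\|y_n\|^2$ and $\beta_n=b_n/h_n$. For every $y\in H$,
$$W_{n+1}\|x_{n+1}-y\|^2=W_n\Big[\|w_n-y\|^2+b_n\big(\|y\|^2-(1-\delta_n)\|w_n\|^2\big)\Big].$$
Moreover, $|(1-\delta_n)\|w_n\|^2-g_n|\le Ks_n$, $\ b_n\le K\delta_n$ and $r_n^2\ge s_n^2/2-\delta_n^2$. Hence (d) and Young's inequality give
$$\frac{W_{n+1}\|x_{n+1}-y_m\|^2-W_n\|x_n-y_m\|^2}{h_n}\le W_n\big[2F_{nm}+\beta_n(g_m-g_n)-cs_n^2+K(\delta_n^2+e_n)\big].\tag{3.8}$$

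**Step 2: doubling the time variable.** Let $t_0=0$ and $t_{n+1}=t_n+h_n$. We regard each sequence as a step function. Thus $y(t)=y_n$, $W(t)=W_n$ and $F(t,u)=F_{nm}$ for $t\in[t_n,t_{n+1})$ and $u\in[t_m,t_{m+1})$, and likewise for the others. Set
$$T=t_N,\qquad S=a\sqrt T,$$
where $a\ge1$ will be fixed in Step 5. Until then no constant depends on $a$.

We may assume that $S\ge M$ and $2S\le t_{\lfloor N/2\rfloor}$. The remaining values of $N$ are bounded in terms of $a$ and $M$, and for them (3.7) follows from $r_n\le M$.

For $t\ge S$ we have
$$W(t)\asymp t^\theta,\qquad\beta(t)\asymp\delta(t)\asymp1/t,\qquad p(t):=W(t)\beta(t)\asymp t^{\theta-1}.$$
In particular, $W(t)\asymp W(u)$ whenever $t,u\ge S$ and $|t-u|\le S$. Write $d(t,u)=\|y(t)-y(u)\|$ and define the finite quantities
$$\bar p=\sup_{[S,T]}p,\qquad\Lambda=S^2\bar p^{\,2},\qquad\Sigma=\sum_{n<N}W_n^2e_n,\qquad Q=\int_S^TW^2s^2\,dt,$$
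$$E(t)=\frac{W(t)^2}{S}\int_{\max\{S,t-S\}}^td(t,u)^2\,du,\qquad E^*=\sup_{S\le t<T}E(t).$$
Since $T\le S^2$, we have
$$W(2S)^2\le K\Lambda,\qquad\int_S^TW^2\delta^2\,dt\le KT\bar p^{\,2}\le K\Lambda.\tag{3.9}$$

Let $G(\cdot,u)$ be the piecewise affine interpolant of the values
$$G(t_n,u)=W_nW(u)\|x_n-y(u)\|^2.$$
Then $G\ge0$. Both $x_n$ and $x_{n+1}$ lie within $Ks_n$ of $y_n$, while $W_{n+1}/W_n=1+O(s_n)$ and $d\le2M$. Therefore
$$\big|G(t,u)-W(t)W(u)d(t,u)^2\big|\le KW(t)W(u)\big[s(t)d(t,u)+s(t)^2\big].\tag{3.10}$$

Fix $\tau\in[2S,T]$ and let
$$\Omega=\{(t,u)\in[S,\tau]^2:|t-u|\le S\}.$$
Each section $\Omega_t=\{u:(t,u)\in\Omega\}$, $S\le t\le\tau$, has length between $S$ and $2S$. Multiply (3.8) by $W(u)$ and integrate over $\Omega$. By (c) and the symmetry of $\Omega$, the term containing $F$ contributes at most zero. Using (3.9), we get
$$\iint_\Omega\partial_tG+cS\int_S^\tau W^2s^2\,dt\le\Phi+KS(\Lambda+\Sigma),\tag{3.11}$$
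where
$$\Phi=\iint_\Omega W(t)W(u)\beta(t)\big(g(u)-g(t)\big)\,dt\,du.$$

**Step 3: the left-hand side.** Integration in $t$ gives
$$\iint_\Omega\partial_tG=\int_{\tau-S}^\tau G(\tau,u)\,du-\int_S^{2S}G(S,u)\,du+\int_S^{\tau-S}\big[G(u+S,u)-G(u,u+S)\big]du.$$
The second integral is at most $KS\Lambda$, by (3.9). To estimate the third, note that
$$d(u+S,u)^2\le\frac2S\int_u^{u+S}\big[d(u+S,t)^2+d(t,u)^2\big]dt.$$
Since $W$ is nondecreasing, Fubini's theorem gives
$$\int_S^{\tau-S}W(u)^2d(u+S,u)^2\,du\le4TE^*.$$
The main term in (3.10) is symmetric in $(t,u)$, so it cancels in the third integral. By the Cauchy–Schwarz inequality, what remains has modulus at most $K(\sqrt{TE^*Q}+Q)$. Thus
$$\iint_\Omega\partial_tG\ge\int_{\tau-S}^\tau G(\tau,u)\,du-K\big(S\Lambda+\sqrt{TE^*Q}+Q\big).\tag{3.12}$$

**Step 4: the anchor term.** We show that
$$|\Phi|\le KS\big(\Lambda+\sqrt{\Lambda E^*}\big).\tag{3.13}$$
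The cancellation used here plays the role of the integration by parts for the anchored flow; see [19] and [2, Remark 1.1].

Let $\Omega_+=\Omega\cap\{u<t\}$. Symmetrization gives
$$\Phi=\iint_{\Omega_+}p(t)p(u)\Big(\frac1{\beta(t)}-\frac1{\beta(u)}\Big)\big(g(t)-g(u)\big)\,dt\,du.$$
For $m\le n$ we have
$$\frac\theta{\beta_n}-\frac\theta{\beta_m}=h_n(n-m)-(h_m-h_n)(m+\nu-\theta),$$
$$0\le t_n-t_m-h_n(n-m)\le(h_m-h_n)(n-m).$$
Put $j(t)=h(t-S)-h(t)\ge0$. It follows that, on $\Omega_+$,
$$\Big|\frac\theta{\beta(t)}-\frac\theta{\beta(u)}-(t-u)\Big|\le K+Kt\,j(t).\tag{3.14}$$

The first error term in (3.14) contributes at most $KST\bar p^{\,2}\le KS\Lambda$ to $|\Phi|$. For the second, use $tp(t)\le KW(t)$, $\ |g(t)-g(u)|\le2Md(t,u)$ and $\int_S^Tj\le MS$. Its contribution is at most
$$K\bar p\int_S^\tau j(t)\,S\sqrt{E(t)}\,dt\le KS\sqrt{\Lambda E^*}.$$

The main term $t-u$ contributes
$$\frac1\theta\int_S^\tau g(t)p(t)\Big[\int_{\Omega_t}p(u)(t-u)\,du\Big]dt.\tag{3.15}$$
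The points $t$ that fail $2S\le t\le\tau-S$ form a set of measure at most $2S$. On that set the bracket has modulus at most $S^2\bar p$.

For the other $t$, the section $\Omega_t$ is symmetric about $t$, so we may replace $p(u)$ by $p(u)-p(t)$. The bracket then has modulus at most $S^2\operatorname{Var}_{[t-S,t+S]}p$. The function $p=(Wb)\cdot(1/h)$ is a product of two positive monotone functions, so $\operatorname{Var}_{[S,T]}p\le K\bar p$ by (b). The integral of the local variations is therefore at most $KS\bar p$.

Hence (3.15) has modulus at most $KS^3\bar p^{\,2}=KS\Lambda$, which proves (3.13).

**Step 5: absorption.** Combine (3.11)–(3.13) and divide by $S=a\sqrt T\ge a$. For every $\tau\in[2S,T]$,
$$\frac1S\int_{\tau-S}^\tau G(\tau,u)\,du+c\int_S^\tau W^2s^2\,dt\le K\Xi,\qquad\Xi:=\Lambda+\Sigma+\sqrt{\Lambda E^*}+\frac{E^*+Q}{a}.\tag{3.16}$$
Taking $\tau=T$ gives $Q\le K\Xi$.

If $2S\le\tau<T$, the step interval containing $\tau$ lies in $[S,T]$ and has length at least $1/M$. Hence $W(\tau)^2s(\tau)^2\le MQ$. By (3.10), Young's inequality and (3.16),
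$$E(\tau)\le\frac KS\int_{\tau-S}^\tau G(\tau,u)\,du+KW(\tau)^2s(\tau)^2\le K\Xi.$$
If $S\le\tau<2S$, then $E(\tau)\le K\Lambda$ by (3.9). Thus $E^*+Q\le K_0\Xi$ for some $K_0\ge1$ independent of $a$.

Now fix $a=2K_0$. After absorbing the last term of $\Xi$ and applying Young's inequality, we have
$$E^*+Q\le K(\Lambda+\Sigma).$$
If $\theta\le1$, then $\Lambda\le KS^{2\theta}\le KN^\theta$. If $\theta\ge1$, then $\Lambda\le KS^2T^{2\theta-2}\le KN^{2\theta-1}$. Since the left-hand side of (3.7) is at most $MQ$, the proof is complete. □

**Theorem 3.4.** *Assume (C2) and (C3), and run Algorithm 1 with the parameters (1.2).*

(i) *If $f$ is monotone on $C$, then*
$$\sum_{n\ge N}\big(\|x_n-y_n\|^2+\|z_n-y_n\|^2\big)\le\frac{KR^2}{N^{\sigma}},\qquad N\ge1.\tag{3.17}$$
*In the whole infinite run, at most $K\varepsilon^{-1/(1+\sigma)}$ indices satisfy $D_n>\varepsilon R^2$. In particular, $n_\varepsilon\le K\varepsilon^{-1/(1+\sigma)}$.*

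(ii) *If $f$ is pseudomonotone on $C$, then $n_\varepsilon\le K\varepsilon^{-1}$.*

*Proof.* (i) By Lemmas 3.1 and 3.2, Proposition 3.3 applies with
$$h_n=\gamma\chi_n,\qquad F_{nm}=f(y_n,y_m),\qquad e_n=K\mathbf 1_J(n)r_n^2.$$
For $n\ge1$, inequality (3.4) and inequality (3.7) with $N=n$ give
$$W_n^2r_n^2\le K\big(W_{n-1}^2r_{n-1}^2+n^{2\theta-2}\big)\le K\Big(n^{2\theta-\sigma}+\sum_{m\in J,\ m<n}W_m^2r_m^2\Big).$$
Also $r_0\le K$. Induction over the at most $K$ elements of $J$ shows that $W_n^2r_n^2\le K(n+1)^{2\theta-\sigma}$ for $n\in J$. Hence $\sum_{n<N}W_n^2e_n\le KN^{2\theta-\sigma}$.

Now (3.7), with $2N$ in place of $N$, yields
$$\sum_{n=N}^{2N-1}r_n^2\le KN^{-\sigma}.$$
Summing over $N,2N,4N,\dots$ proves (3.17). Consequently, at most $N+KN^{-\sigma}/\varepsilon$ indices satisfy $D_n>\varepsilon$. Take $N=\lceil\varepsilon^{-1/(1+\sigma)}\rceil$.

(ii) This is the standard Fejér argument. By convexity, $\|x_{n+1}-\rho^*\|^2\le\|w_n-\rho^*\|^2+\delta_n$. Insert (3.1) with $y=\rho^*$ and sum over $N\le n<2N$. Lemmas 3.1 and 3.2 give $\sum_{n=N}^{2N-1}r_n^2\le K$, so $D_n\le K/N$ for some $n<2N$. □

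Both bounds are sharp. The next theorem is proved in Section 5.

**Theorem 3.5.** *Fix $L>0$ and the parameters of Algorithm 1. Let $H=C=\mathbb R^2$, $x_0=0$ and $R=1$. For every sufficiently small $\varepsilon$ there are bifunctions $f_1,f_2$, depending on $\varepsilon$, that satisfy (C2) and (C3), have a unique solution of norm one, and have the following properties.*

(i) *$f_1$ is monotone, and $n_\varepsilon\ge c\,\varepsilon^{-1/(1+\sigma)}$.*

(ii) *$f_2$ is pseudomonotone, and $n_\varepsilon\ge c\,\varepsilon^{-1}$. This holds with the same $f_2$ and an absolute constant $c$ for every nonincreasing sequence $\{\delta_n\}\subset(0,1)$, with $\gamma_n=\gamma(1-\delta_n)$.*

**Remark 3.6.** For monotone problems, the choices $\theta=1/60$ and $\theta=1/10$ of [16] have worst-case stopping times of order $\varepsilon^{-60/61}$ and $\varepsilon^{-10/11}$. The choice $\delta_n=1/(n+2)$ gives $\varepsilon^{-1/2}$ at the same cost per iteration. These statements concern the stopping test. We do not claim that every iterate of Algorithm 1 satisfies $D_n=O(n^{-1-\sigma})$, nor any rate for the distance to the solution set.

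**Remark 3.7.** By translation, Theorem 3.4 holds for $x_{n+1}=\delta_nu+(1-\delta_n)w_n$ with any anchor $u$, provided $\|x_0-u\|,\|\rho^*-u\|\le R$. Constant step sizes $\chi_0<1/L$ are included, by taking $\mu=\chi_0L$. With $\gamma=1$ and $u=x_0$, the theorem therefore covers the basic Halpern subgradient extragradient methods of Kraikaew and Saejung [10] and Hieu [8] with the weights (1.2).

## 4. Applications

The variational inequality for $\mathcal A:H\to H$ is the problem
$$\text{find }\rho^*\in C\text{ such that }\langle\mathcal A\rho^*,y-\rho^*\rangle\ge0,\quad\forall\,y\in C.\tag{VIP}$$
For $f(x,y)=\langle\mathcal Ax,y-x\rangle$, Steps 1 and 2 of Algorithm 1 become the projections $y_n=P_C(x_n-\chi_n\mathcal Ax_n)$ and $z_n=P_{H_n}(x_n-\chi_n\mathcal Ay_n)$.

The fixed point problem for $\mathcal B:H\to H$ is
$$\text{find }\rho^*\in H\text{ such that }\mathcal B\rho^*=\rho^*.\tag{FPP}$$
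For $0\le\kappa<1$, the mapping $\mathcal B$ is a *$\kappa$-strict pseudo-contraction* if
$$\|\mathcal Bx-\mathcal By\|^2\le\|x-y\|^2+\kappa\|(x-\mathcal Bx)-(y-\mathcal By)\|^2,\qquad x,y\in H.$$
In both problems we assume that a solution exists and that $\|x_0\|,\|\rho^*\|\le R$.

**Corollary 4.1.** *Let $\mathcal A$ be $L$-Lipschitz on $H$ and monotone on $C$. Then Algorithm 1 satisfies*
$$\min_{N\le n<2N}\operatorname{dist}\big(0,\mathcal Ay_n+N_C(y_n)\big)\le KR\,N^{-(1+\sigma)/2},\qquad N\ge1.$$

*Proof.* Conditions (C1′), (C2) and (C3) hold. The vector $\chi_n^{-1}(x_n-y_n)+\mathcal Ay_n-\mathcal Ax_n$ belongs to $\mathcal Ay_n+N_C(y_n)$ and has norm at most $K\|x_n-y_n\|$. Apply (3.17). □

For fixed point problems no prediction step is needed, and the rate holds at every iterate.

**Corollary 4.2.** *Let $\mathcal B$ be a $\kappa$-strict pseudo-contraction, and take the parameters (1.2) with $\gamma<1-\kappa$. Then the iteration*
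$$x_{n+1}=(1-\gamma_n-\delta_n)x_n+\gamma_n\mathcal Bx_n$$
*satisfies*
$$\|x_N-\mathcal Bx_N\|\le KR\,N^{-(1+\sigma)/2},\qquad N\ge1,$$
*where $K$ depends only on $\theta,\nu,\gamma,\kappa$. For every large $N$, this order is attained by a rotation of the plane.*

*Proof.* Put $\mathcal A=I-\mathcal B$. The hypothesis is equivalent to
$$\langle\mathcal Ax-\mathcal Ay,x-y\rangle\ge\tfrac{1-\kappa}2\|\mathcal Ax-\mathcal Ay\|^2.\tag{4.1}$$
Hence $U=I-\gamma\mathcal A$ is nonexpansive. With $w_n=Ux_n$ we have $x_{n+1}=(1-\delta_n)w_n$, so $\|x_n-\rho^*\|\le2$. Define
$$r_n=\|\mathcal Ax_n\|,\qquad y_n=x_n-\tfrac{1-\kappa}2\mathcal Ax_n,\qquad F_{nm}=\langle\mathcal Ax_n,y_m-y_n\rangle.$$
By (4.1), $r_n\le K$ and $F_{nm}+F_{mn}\le0$. Expanding the square gives
$$\|w_n-y_m\|^2=\|x_n-y_m\|^2+2\gamma F_{nm}-\gamma(1-\kappa-\gamma)r_n^2.$$
Proposition 3.3 applies with $h_n=\gamma$ and $e_n=0$. It yields an index $m$ with $\lfloor N/2\rfloor\le m<N$ and $r_m\le KN^{-(1+\sigma)/2}$.

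Let $d_n=\|x_{n+1}-x_n\|$. Then $|d_n-\gamma r_n|\le K\delta_n$, and nonexpansiveness of $U$ gives $d_{n+1}\le d_n+K(\delta_n-\delta_{n+1})$. Therefore $\gamma r_N\le\gamma r_m+K\delta_m$, which proves the bound. Sharpness is shown in Example 5.1. □

## 5. Illustrations: Two Worst-Case Problems

We now prove Theorem 3.5. Identify $H=C=\mathbb R^2$ with the complex plane, so that $\langle x,y\rangle=\operatorname{Re}(\bar xy)$. Both examples have the form
$$f(x,y)=\frac{\omega}{\chi_0}\langle V(x),y-x\rangle,$$
where $V$ is $16$-Lipschitz and vanishes only at $\rho^*=1$. We start from $x_0=0$.

If $16\omega\le\min\{\mu,\chi_0L\}$, then (C2) and (C3) hold. Lemma 3.1, applied with the constant $16\omega/\chi_0$, shows that $\chi_n=\chi_0$ for all $n$. The algorithm becomes
$$y_n=x_n-\omega V(x_n),\qquad w_n=x_n-\gamma\omega V(y_n),\qquad x_{n+1}=(1-\delta_n)w_n,\tag{5.1}$$
and $D_n=\omega^2|V(x_n)|^2$.

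**Example 5.1** (monotone). Let $V(x)=i(x-1)$, so that $f$ is monotone. Rotations are also the extremal examples in [19]. Here the frequency $\omega$ is matched to the number of iterations. By (5.1),
$$x_{n+1}=(1-\delta_n)\big(1+\lambda(x_n-1)\big),\tag{5.2}$$
where $\lambda=1-i\gamma\omega-\gamma\omega^2$.

**Claim.** *Let $N$ be large. Put $\omega=N^{-1/2}$ if $\theta<1$, and $\omega=1/N$ if $\theta\ge1$. If $|\lambda-1+i\gamma\omega|\le\omega^2$, then the sequence (5.2) with $x_0=0$ satisfies*
$$\omega|x_n-1|\ge cN^{-(1+\sigma)/2},\qquad0\le n\le N.\tag{5.3}$$

*Proof.* Put $a_0=1$ and $a_k=W_k-W_{k-1}$ for $k\ge1$. Induction gives
$$1-x_n=\frac{\lambda^nZ_n}{W_n},\qquad Z_n=\sum_{k=0}^na_k\lambda^{-k}.\tag{5.4}$$
In particular, $1-x_n$ is a convex combination of $1,\lambda,\dots,\lambda^n$. Since $\lambda=\exp(-i\gamma\omega+O(\omega^2))$, we have $\operatorname{Re}\lambda^k\ge\cos1-O(\omega)\ge1/2$ for $k\le1/\omega$. Thus $|x_n-1|\ge1/2$ for $n\le1/\omega$. This proves (5.3) for those $n$, and settles the case $\theta\ge1$.

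Now let $\theta<1$. For $k\le N+1=\omega^{-2}+1$ we have $|\lambda|^k\asymp1$. Consider
$$I(s)=\ell\theta\int_0^st^{\theta-1}\sin(\gamma t)\,dt.$$
The integrals over successive half-periods alternate in sign and strictly decrease in modulus. Hence, for all $s\ge1$,
$$I(s)\ge c_0:=\min\{I(1),I(2\pi/\gamma)\}>0.$$

Fix $s_1>1$ and let $m=\lceil s_1/\omega\rceil$. By Lemma 2.2, $a_k\sim\ell\theta k^{\theta-1}$. Convergence of Riemann sums therefore gives
$$\max_{1/\omega\le n\le m}\big|\omega^\theta\operatorname{Im}Z_n-I(\omega n)\big|\longrightarrow0\qquad(N\to\infty).$$
The singularity at zero is harmless: for small $\eta>0$, the terms with $k\le\eta/\omega$ contribute at most $K\omega^\theta W_{\lfloor\eta/\omega\rfloor}\le K\eta^\theta+o(1)$.

For $m<n\le N$, the geometric sums $\sum_{k=m+1}^n\lambda^{-k}$ have modulus at most $K/\omega$. Since $a_k$ decreases for $k\ge1$, Lemma 2.3 gives
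$$\omega^\theta|Z_n-Z_m|\le K\omega^{\theta-1}a_{m+1}\le Ks_1^{\theta-1},$$
with $K$ independent of $s_1$. Choose $s_1$ so that the last quantity is at most $c_0/4$.

For large $N$ we obtain $|Z_n|\ge\frac12c_0\omega^{-\theta}$ whenever $1/\omega\le n\le N$. By (5.4), $|x_n-1|\ge c(\omega N)^{-\theta}=cN^{-\theta/2}$, which proves (5.3). □

Thus $D_n\ge cN^{-1-\sigma}$ for all $n\le N$. Taking $N$ to be the integer part of a small multiple of $\varepsilon^{-1/(1+\sigma)}$ proves Theorem 3.5(i).

For Corollary 4.2, take $\mathcal Bx=1+e^{-i\omega}(x-1)$. Its iteration is (5.2) with $\lambda=1-\gamma+\gamma e^{-i\omega}$, and $|x-\mathcal Bx|\asymp\omega|x-1|$. The Claim proves the asserted sharpness.

**Example 5.2** (pseudomonotone). The second test problem of [16] multiplies a constant field by $\|x\|$. We multiply the rotation field by a truncation of $|x|^2$. Let $\alpha=1/100$ and
$$\phi(x)=\min\big\{4,\max\{\alpha^2,|x|^2\}\big\},\qquad V(x)=i\phi(x)(x-1).$$
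On the disc $|x|\le2$, the function $\phi$ is $4$-Lipschitz, $\phi\le4$ and $|x-1|\le3$. Outside this disc $V(x)=4i(x-1)$. Hence $V$ is $16$-Lipschitz. Also, $f(x,y)$ is a positive multiple of the antisymmetric expression $\langle i(x-1),y-1\rangle$, so $f$ is pseudomonotone.

**Claim.** *There is an absolute constant $c_1>0$ with the following property. Let $\omega=c_1N^{-1/2}$, with $N$ so large that $16\omega\le\min\{\mu,\chi_0L\}$. For every $\gamma\in(0,1]$ and every nonincreasing sequence $\{\delta_n\}\subset(0,1)$,*
$$|x_n-1|\ge1/3,\qquad0\le n\le N.$$

*Proof.* All constants in this proof are absolute. From (5.1),
$$|V(y_k)-V(x_k)|\le16\omega|V(x_k)|\le|V(x_k)|.\tag{5.5}$$

First we show that the iterates cannot leave the origin's neighbourhood while the anchor is strong. If $|x_k|\le\alpha$, then $|V(x_k)|\le2\alpha^2$, and so $|w_k|\le\alpha(1+4\alpha\gamma\omega)$. If in addition $\delta_k\ge4\alpha\gamma\omega$, then $|x_{k+1}|\le\alpha$.

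Now suppose that $n\le N$ and $|x_n-1|<1/2$. Let $m$ be the least index such that $|x_k-1|<1/2$ for all $m\le k\le n$. Then $m\ge1$, $\ |x_{m-1}-1|\ge1/2$ and $|x_m|>\alpha$. By the preceding paragraph and the monotonicity of $\{\delta_k\}$,
$$\delta_k<4\alpha\gamma\omega,\qquad k\ge m-1.\tag{5.6}$$
By (5.5) and (5.6),
$$|x_m-x_{m-1}|\le8\omega|x_{m-1}-1|+\omega|x_{m-1}|\le11\omega|x_{m-1}-1|.$$
Hence $|x_m-1|^2\ge1/4-K\omega$.

For $m\le k\le n$ we have $V(x_k)=i|x_k|^2(x_k-1)$ and $\psi_k:=\arg x_k\in(-\pi/6,\pi/6)$. By (5.5),
$$\frac{w_k}{x_k}=1-i\gamma\omega\,\bar x_k(x_k-1)+O(\gamma\omega^2).$$
Multiplication by $1-\delta_k$ does not change the argument. Thus, for $m\le k<n$,
$$\psi_{k+1}-\psi_k=-\gamma\omega\langle x_k,x_k-1\rangle+O(\gamma\omega^2).\tag{5.7}$$

On the other hand, $x_{k+1}=x_k-\gamma\omega V(x_k)-\delta_kx_k+O(\omega^2)$, and $V(x_k)$ is orthogonal to $x_k-1$. Using (5.6) and (5.7), we obtain
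$$\begin{aligned}|x_{k+1}-1|^2-|x_k-1|^2&=-2\delta_k\langle x_k,x_k-1\rangle+O(\omega^2)\\&=\frac{2\delta_k}{\gamma\omega}(\psi_{k+1}-\psi_k)+O(\omega^2).\end{aligned}$$
The coefficients $2\delta_k/(\gamma\omega)$ are nonincreasing and at most $8\alpha$. The partial sums of $\psi_{k+1}-\psi_k$ have modulus at most $\pi/3$. Summing over $m\le k<n$ and applying Lemma 2.3 gives
$$|x_n-1|^2\ge\frac14-\frac{8\pi\alpha}{3}-K\omega-KN\omega^2\ge0.16-K(c_1+c_1^2).$$
This is at least $1/9$ if $c_1$ is small enough. □

Since $\phi\ge\alpha^2$, the Claim gives $D_n\ge c_1^2\alpha^4/(9N)$ for all $n\le N$. Taking $N$ to be the integer part of a small multiple of $1/\varepsilon$ proves Theorem 3.5(ii).
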